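# OPTIMAL CONTROLS WITHOUT CONVEXITY FOR SPECIAL LINEAR INTEGRAL PROCESSES: THE CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

We consider integral equations, linear in the state, in which the control is evaluated at the outer time variable. The state lies in a Banach space $E$, the cost is a linear functional of the state, and the control set is compact. The kernel is scalar, depends on the control and has a majorant in $L_p$, $2\le p\le\infty$. A uniform solvability condition is assumed, which covers Volterra equations and contractive Fredholm equations. We prove that all such problems have a measurable optimal control if and only if $\dim E\le 2p$. In that case every measurable selection from the support of an optimal relaxed control is optimal.

## 1. INTRODUCTION

In the integral processes of J. Pełczewski [10] and W. H. Schmidt [13] the control carries the outer time variable:
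$$x(s)=h(s)+\int_0^T f(s,t,x(t),u(s))\,dt,\qquad 0\le s\le T. \tag{1}$$
Both authors derive minimum principles for an optimal control whose existence is assumed. We ask whether the position of the control in (1) can replace convexity in an existence theorem. We study the problem
$$J(u)=\int_0^T c(s)x(s)\,ds=\min! \tag{2}$$
subject to
$$x(s)=b(s,u(s))+\int_0^T k(s,t,u(s))\,x(t)\,dt,\qquad x(s)\in E,\quad u(s)\in U, \tag{3}$$
with a scalar kernel $k$ and measurable controls.

The answer depends on the dimension of $E$ and on the exponent $p\ge2$ for which $k$ has a majorant in $L_p$. Under the assumptions of Section 2, an optimal control exists if $\dim E\le2p$ (Theorem 1). If $\dim E>2p$, existence fails for some Volterra process with two control values (Theorem 2). Thus square integrable kernels guarantee existence exactly up to dimension four, and bounded kernels guarantee it in every Banach space. With $u(t)$ in place of $u(s)$ in (1), existence can already fail for a scalar equation that is affine in the state and has bounded coefficients (Section 7).

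Existence without convexity goes back to L. W. Neustadt [9], whose system matrix does not depend on the control. H. J. Sussmann [16] showed that the bang-bang principle can fail when it does. T. Roubíček and W. H. Schmidt [11, 12] removed convexity for certain integral equations by analysing the maximum principle of a relaxed problem. We also start from a relaxed solution, but we need variations of higher order.

The closest results concern Markov decision processes. If $E=\mathbb R^n$ and $k$ is a substochastic transition density, then (3) evaluates a stationary policy for $n$ one-step costs, and (2) assigns to each cost its own initial distribution. E. A. Feinberg and A. B. Piunovskiy [4] (see also [3]) proved that deterministic policies suffice in atomless discounted models with several costs and one common initial distribution. They need no densities, but a common initial distribution reduces (2) to the case $n=1$. For finitely many states the value is a linear fractional function of the decision at each state [2, 8], and this gives a deterministic optimum for every $n$. Theorems 1 and 2 determine how far this fact extends to a continuum of states when $p\ge2$. They also allow $k$ and $c$ to change sign.

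## 2. THE PROBLEM

Let $I=[0,T]$, let $E$ be a real Banach space, $U$ a nonempty compact metric space, and $2\le p\le\infty$. Measurable means strongly measurable, $|A|$ is the Lebesgue measure of a set $A$, and $C$ denotes positive constants.

We assume $c\in L_2(I,E^*)$. The functions $b:I\times U\to E$ and $k:I\times I\times U\to\mathbb R$ are measurable in the time variables and continuous on $U$, and
$$\|b(s,v)\|\le\beta(s),\quad |k(s,t,v)|\le\kappa(s,t),\qquad \beta\in L_2(I),\ \ \kappa\in L_p(I\times I). \tag{4}$$

A *control* is a measurable map $u:I\to U$. A *relaxed control* is a measurable family $\nu=(\nu_s)$ of probability measures on $U$, and $u$ is identified with $(\delta_{u(s)})$. Put $b_\nu(s)=\int b(s,v)\,\nu_s(dv)$. Let $K_\nu$ be the operator with kernel $\int k(s,t,v)\,\nu_s(dv)$. We use the same letter for an integral operator and its kernel. Our last assumption is that for some $\theta<1$
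$$\big\|\,|K_\nu|^r\big\|_{L_2\to L_2}\le C\theta^r\qquad\text{for all }\nu\text{ and all }r\ge1. \tag{5}$$
We then call (2), (3) a *process of class* $(E,p)$. The equation $x=b_\nu+K_\nu x$ has a unique solution $x_\nu\in L_2(I,E)$, and (2) defines $J(\nu)$.

**REMARK 1.** Condition (5) holds if $\|\kappa\|_2<1$. It holds for Volterra processes, because a square integrable Volterra kernel has spectral radius zero. It also holds under the uniform version of the contraction condition of [13],
$$\sup_{s,v}\int_0^T|k(s,t,v)|\,dt<1 .$$
To see this, write $|K_\nu|=K'+K''$, where $K''$ is the part on $\{\kappa>M\}$ and $M$ is so large that $\|\kappa 1_{\{\kappa>M\}}\|_2\le1/2$. Then $K'$ maps $L_2$ into $L_\infty$ and $|K_\nu|$ is a contraction of $L_\infty$, both uniformly in $\nu$. Now use
$$|K_\nu|^r=(K'')^r+\sum_{j<r}|K_\nu|^{r-1-j}K'(K'')^j .$$

The relaxed controls form a compact metrizable set in the weak\* topology of $L_1(I,C(U))^*$, and the controls are dense in it [17, Chapter IV].

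**LEMMA 1.** $J$ is continuous in this topology. Hence an optimal relaxed control exists, and its cost is the infimum of $J$ over all controls.

*Proof.* By (5) the series $J(\nu)=\sum_{r\ge0}\int c\,K_\nu^rb_\nu\,ds$ converges uniformly in $\nu$. Its $r$-th term is the integral of
$$c(s_0)b(s_r,v_r)\prod_{i<r}k(s_i,s_{i+1},v_i)$$
against $\prod_i\nu_{s_i}(dv_i)\,ds_i$. The integrand belongs to $L_1(I^{r+1},C(U^{r+1}))$. Finite sums of products $\prod_i f_i(s_i,v_i)$ are dense in this space, and for them the integral is continuous in $\nu$. ∎

We now introduce varied controls. Let $\nu$ be an optimal relaxed control and $\omega$ any relaxed control. Put $K=K_\nu$ and
$$L=K_\omega-K,\qquad y=b_\omega-b_\nu+Lx_\nu,\qquad G=L(1-K)^{-1}.$$
Let $\psi\in L_2(I,E^*)$ solve the adjoint equation
$$\psi(t)=c(t)+\int_0^T\psi(s)K(s,t)\,ds .$$
The identity $G=L+L(1-K)^{-1}K$ gives
$$|G(s,t)|\le2\kappa(s,t)+C\|\kappa(s,\cdot)\|_2\,\|\kappa(\cdot,t)\|_2 ,$$
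so $G\in L_p(I\times I)$. Suppose that $A\subseteq I$ has positive measure and that, for a constant $m\ge1$,
$$\omega_s\le m\nu_s\ \text{ on }A,\qquad \psi,\,y\text{ are bounded on }A,\qquad \|G\|_{L_2(A\times A)}<1. \tag{6}$$

Functions $\eta\in L_\infty(A)$ are extended by zero. If $-1/m\le\eta\le1$, then $\nu^\eta=\nu+\eta(\omega-\nu)$ is a relaxed control. The function $z=(1-K)(x_{\nu^\eta}-x_\nu)$ satisfies $z=\eta y+\eta Gz$, and the cost changes by $\int\psi z\,ds$. Therefore
$$J(\nu^\eta)-J(\nu)=\sum_{r\ge1}P_r(\eta),\qquad P_r(\eta)=\int_A\psi\,(\eta G)^{r-1}(\eta y)\,ds. \tag{7}$$
Put $H(s,t)=\psi(t)y(s)$. We abbreviate $G_{ij}=G(s_i,s_j)$, and likewise for other functions. The form $P_r$ has the kernel
$$\Pi_r(s_1,\dots,s_r)=G_{12}G_{23}\cdots G_{r-1,r}H_{r1}. \tag{8}$$
By polarization, $P_r$ vanishes identically if and only if the symmetrization of $\Pi_r$ vanishes a.e.

Inserting $\varepsilon\eta$ in (7), with small $\varepsilon$ of either sign, we obtain on $L_\infty(A)$:
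$$\text{if }P_1=\dots=P_{r-1}=0,\text{ then }P_r\ge0,\text{ and }P_r=0\text{ when }r\text{ is odd}. \tag{9}$$
In particular $P_1=0$, that is, $\psi(s)y(s)=0$ a.e. on $A$. It follows that $P_2\ge0$.

In the next two sections we show that, if $\dim E\le2p$, all the forms $P_r$ vanish on $L_\infty(A')$ for some $A'\subseteq A$ of positive measure.

## 3. NECESSARY CONDITIONS IN FINITE DIMENSION

The equation $\psi(s)y(s)=0$ says that a point of projective space lies on a hyperplane. It is classical that such pairs have local coordinates in a Heisenberg group; compare the phase space used for incidences in [1]. We test $P_2$ against a positive semidefinite kernel on this group, in the spirit of the duality behind the bound of Lovász [6].

Let $l\ge2$ and let $\mathbb H=\mathbb R^l\times\mathbb R^l\times\mathbb R$ carry the product
$$(X,Y,Z)(X',Y',Z')=(X+X',\ Y+Y',\ Z+Z'+Y\cdot X').$$
Lebesgue measure is left and right invariant, and the maps $D_R(X,Y,Z)=(RX,RY,R^2Z)$ are automorphisms. Put
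$$\rho(X,Y,Z)=|Z|+|X\cdot Y| .$$
For $0<j<l$ define a locally finite measure $\sigma_j$, supported on $\{\rho=0\}$, by
$$\int f\,d\sigma_j=\int_{\mathbb R^l}|X|^{j-l}\int_{X^\perp}|Y|^{1-j}f(X,Y,0)\,dY\,dX .$$
It is invariant under inversion, and $\sigma_j(D_RM)=R^l\sigma_j(M)$ for Borel sets $M$.

Let $\sigma=\sigma_{l/2}$. Write $X=r_1e_1$, $Y=r_2e_2$ with an orthonormal pair $(e_1,e_2)$. Then $\sigma$ is the product of $(r_1r_2)^{l/2-1}dr_1dr_2$ and the orthogonally invariant measure on such pairs. So $\sigma$ is unchanged when $X$ and $Y$ are interchanged.

On real functions in $C_c^\infty(\mathbb H)$ consider the symmetric bilinear form
$$[f,f']=\iint f(h)f'(hw)\,dh\,d\sigma(w).$$

**LEMMA 2.** $[f,f]\ge0$.

*Proof.* We prove the inequality with $\sigma_j$ in place of $\sigma$, for $1<j<l$. This includes $j=l/2$ if $l\ge3$. The case $l=2$ follows by letting $j\downarrow1$.

Put $F(X,Y,Z)=f(X,Y,Z+X\cdot Y)$. For $h=(X,Y,Z+X\cdot Y)$ and $w=(X',Y',0)$ with $X'\cdot Y'=0$ we have
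$$f(h)f(hw)=F(X,Y,Z)\,F(X+X',\,Y+Y',\,Z-X\cdot Y').$$
Let $\hat F(X,\xi,\lambda)$ be the Fourier transform of $F$ in $(Y,Z)$. By Plancherel's theorem the integral of this product over $(Y,Z)$ equals
$$C\iint\overline{\hat F(X,\xi,\lambda)}\,\hat F(X+X',\xi,\lambda)\,e^{iY'\cdot(\xi-\lambda X)}\,d\xi\,d\lambda .$$

On the $(l-1)$-dimensional space $X'^\perp$ the Fourier transform of $|Y'|^{1-j}$ is a positive multiple of $|\cdot|^{j-l}$ [15, Chapter V, §1]. We apply this to the Schwartz function $\overline{\hat F}\hat F$, pushed forward by the map which projects $\xi-\lambda X$ onto $X'^\perp$. The length of this projection is $|X'\wedge(\xi-\lambda X)|/|X'|$. Hence the form equals
$$C\int\overline{\hat F(X,\xi,\lambda)}\,\hat F(X+X',\xi,\lambda)\,|X'\wedge(\xi-\lambda X)|^{j-l}\,dX\,dX'\,d\xi\,d\lambda .$$
This integral converges absolutely, since $X,X'$ stay bounded and $l-j<l-1$.

Fix $\xi$ and $\lambda\ne0$, and put $a=X-\xi/\lambda$, $a'=a+X'$. The last factor is $|\lambda|^{j-l}$ times
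$$|a\wedge a'|^{j-l}=|a|^{j-l}|a'|^{j-l}\sum_{i\ge0}\gamma_i\Big(\frac{a\cdot a'}{|a||a'|}\Big)^{2i},$$
where $\gamma_i>0$ are the Taylor coefficients of $(1-\tau)^{(j-l)/2}$. As in Schoenberg's argument [14], each term is a finite sum of products $\varphi(a)\varphi(a')$ with real, locally integrable $\varphi$. So each term contributes a nonnegative amount. Termwise integration is allowed because the terms are pointwise nonnegative and the whole integral converges absolutely. ∎

**LEMMA 3.** Let $q=1+l/2$. There are bounded continuous functions $\Phi_R\ge0$ on $\mathbb H$, $R\ge1$, with the following properties.

(a) The functions $\rho^q\Phi_R$ are uniformly bounded and tend to zero pointwise as $R\to\infty$.

(b) Let $B\subseteq I$, $|B|>0$, and let $s\mapsto g_s\in\mathbb H$ be bounded and measurable on $B$. Then $\Phi_R(g_s^{-1}g_t)$ is a symmetric positive semidefinite kernel on $L_2(B)$, and
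$$\inf_{R\ge1}\iint_{B\times B}\Phi_R(g_s^{-1}g_t)\,ds\,dt>0 .$$

*Proof.* Choose a smooth $\phi\ge0$ with integral 1, supported where $|X|,|Y|,|Z|\le1$. Put
$$\phi_R=R^{2l+2}\,\phi\circ D_R,\qquad \Phi_R(g)=[\phi_R,\phi_R(g^{-1}\,\cdot)].$$
Scaling gives $\Phi_R=R^{2q}\,\Phi_1\circ D_R$, and so $\rho^q\Phi_R=(\rho^q\Phi_1)\circ D_R$.

(a) Let $g=(X,Y,Z)$ and $N=1+|X|+|Y|$. Suppose $\phi(h)\phi(g^{-1}hw)\ne0$, where $h=(X_0,Y_0,Z_0)$, $w=(X',Y',0)$ and $X'\cdot Y'=0$. Then
$$|X'-X|\le2,\qquad|Y'-Y|\le2,\qquad|Y_0\cdot X'-X_0\cdot Y-Y\cdot(X'-X)-Z|\le2. \tag{10}$$
These inequalities imply $\rho(g)\le CN$. For fixed $w$, the third one confines $h$ to a part of $\operatorname{supp}\phi$ of measure at most $C/N$.

The integral of $|Y'|^{1-l/2}$ over a ball of radius 2 in $X'^\perp$ is uniformly bounded. So the set of $w$ satisfying the first two inequalities has $\sigma$-measure at most $C(1+|X|)^{-l/2}$. By the symmetry of $\sigma$ the same bound holds with $Y$ in place of $X$. Hence
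$$\Phi_1(g)\le CN^{-q},\qquad\text{and }\ \Phi_1(g)=0\ \text{ unless }\ \rho(g)\le CN .$$
Thus $\rho^q\Phi_1$ is bounded. If $\rho(g)>0$, then $\rho(D_Rg)$ grows like $R^2$, while the corresponding $N$ is $O(R)$. So $\Phi_R(g)=0$ for large $R$.

(b) For $\eta\in L_2(B)$ put $f_{R,\eta}(h)=\int_B\eta(s)\phi_R(g_s^{-1}h)\,ds$. The quadratic form of the kernel is $[f_{R,\eta},f_{R,\eta}]$, which is nonnegative by Lemma 2.

The functions $f_{R,1}$ are nonnegative, have integral $|B|$, and are supported in one compact set. Choose $0\le\chi\in C_c^\infty(\mathbb H)$ with $\int\chi(hw)\,d\sigma(w)\ge1$ for $h$ in that set. The Cauchy–Schwarz inequality gives
$$|B|^2\le[f_{R,1},\chi]^2\le[f_{R,1},f_{R,1}]\,[\chi,\chi].\qquad∎$$

**LEMMA 4.** Assume (6). If $n=\dim E$ is finite and $n\le2p$, then $P_2=0$.

*Proof.* Since $p\ge2$, we may append zero coordinates to $\psi$ and $y$ and assume $n\ge4$. Put $l=n-2$, so that $q=n/2\le p$. The symmetric kernel of $P_2$ is
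$$Q(s,t)=\tfrac12\big(\psi(s)y(t)\,G(s,t)+\psi(t)y(s)\,G(t,s)\big).$$
It is square integrable and, by (9), positive semidefinite.

Suppose $P_2(\eta_0)=1$ for some $\eta_0$, and put $f=Q\eta_0$. Then $f\neq0$, and the Cauchy–Schwarz inequality gives
$$P_2(\eta)\ge\Big(\int_A f\eta\,ds\Big)^2\qquad\text{for all }\eta. \tag{11}$$
Taking $\eta$ supported in $\{\psi=0\}$ or in $\{y=0\}$, we see that $f$ vanishes a.e. on these two sets.

At almost every other point of $A$, the equation $\psi(s)y(s)=0$ implies that $y^i(s)\ne0$ and $\psi^j(s)\ne0$ for two different coordinates $i,j$. Renumber the coordinates and change the sign of $\eta_0$ if necessary. We obtain $B\subseteq A$ with $|B|>0$ and $\delta>0$ such that $f$, $|y^1|$ and $|\psi^n|$ are at least $\delta$ on $B$. On $B$ we can write
$$y(s)=y^1(s)\,(1,\,X_s,\,Z_s),\qquad\psi(s)=\psi^n(s)\,(X_s\cdot Y_s-Z_s,\,-Y_s,\,1),$$
where $g_s=(X_s,Y_s,Z_s)\in\mathbb H$ is bounded. Then
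$$\psi(s)y(t)=\psi^n(s)y^1(t)\,\big(Z_t-Z_s-Y_s\cdot(X_t-X_s)\big),$$
and the bracket is the last coordinate of $g_s^{-1}g_t$. The last coordinate of $(X,Y,Z)^{-1}$ is $X\cdot Y-Z$. Therefore
$$|Q(s,t)|\le C\rho(g_s^{-1}g_t)\,\tilde G(s,t),\qquad\tilde G(s,t)=|G(s,t)|+|G(t,s)|,$$
and $\tilde G\in L_q(B\times B)$.

In the following integrals over $B\times B$, the functions $\rho$ and $\Phi_R$ are evaluated at $g_s^{-1}g_t$. Put $M_R=\iint\Phi_R$. By (11) the kernel $Q(s,t)-f(s)f(t)$ is positive semidefinite. Two positive semidefinite Hilbert–Schmidt kernels have a nonnegative scalar product. Together with Hölder's inequality this gives
$$\delta^2M_R\le\iint Q\,\Phi_R\le C\iint\tilde G\rho\,\Phi_R\le CM_R^{1-1/q}\Big(\iint\tilde G^q\rho^q\,\Phi_R\Big)^{1/q}.$$
Hence $M_R\le C\iint\tilde G^q\rho^q\Phi_R$. The right side tends to zero by Lemma 3(a) and dominated convergence. This contradicts Lemma 3(b). ∎

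By (9) we now also have $P_3=0$. The next lemma passes from the first three forms to all of them. Its two main cases are infinitesimal versions of transposition and diagonal similarity, the operations in Loewy's theorem on matrices with equal principal minors [5]. See [7] for an analysis of kernels by means of short cycles.

**LEMMA 5.** Assume (6), $\dim E<\infty$ and $P_1=P_2=P_3=0$. Then there is $A'\subseteq A$ with $|A'|>0$ such that every $P_r$ vanishes on $L_\infty(A')$.

*Proof.* Put $\Lambda(s)=(\psi(s),\,y(s),\,y(s)\otimes\psi(s))$. Choose a linear subspace $V$ of least dimension such that $A_0=\{s\in A:\Lambda(s)\in V\}$ has positive measure. Every proper subspace of $V$ has a null preimage in $A_0$. By induction on $r$ and Fubini's theorem, a nonzero $r$-linear form on $V$ is therefore nonzero at $(\Lambda(s_1),\dots,\Lambda(s_r))$ a.e. on $A_0^r$.

The function $H_{12}$ is bilinear in the vectors $\Lambda(s_i)$, and
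$$\Theta=H_{12}H_{23}H_{31}+H_{21}H_{32}H_{13}$$
is trilinear in them. So each of the two is either zero a.e. or nonzero a.e. Here and below all variables range over $A_0$, and identities hold a.e.

If $H=0$, take $A'=A_0$. Otherwise put $S=G/H$. The condition $P_2=0$ reads $G_{12}H_{21}+G_{21}H_{12}=0$, so $S_{21}=-S_{12}$. Summing $\Pi_3$ over the six permutations, we find that $P_3=0$ reads
$$\Theta\cdot(S_{12}S_{23}+S_{23}S_{31}+S_{31}S_{12})=0. \tag{12}$$

*Case 1: $\Theta=0$.* Fix a nonexceptional value $s_3=\tau$ and put $\gamma(s)=H(s,\tau)/H(\tau,s)$. Then
$$H_{21}=-H_{12}\,\gamma_2/\gamma_1,\qquad G_{21}=G_{12}\,\gamma_2/\gamma_1 .$$
In (8) the factors $\gamma$ cancel, and $\Pi_r(s_r,\dots,s_1)=-\Pi_r(s_1,\dots,s_r)$. So we can take $A'=A_0$.

*Case 2: $\Theta\ne0$.* Now the bracket in (12) vanishes. If $S=0$, then $G=0$ and we take $A'=A_0$. Otherwise fix a nonexceptional $\tau$ for which $A'=\{s\in A_0:S(s,\tau)\ne0\}$ has positive measure. Put $\gamma(s)=1/S(s,\tau)$ on $A'$. With $s_3=\tau$ the bracket gives $S_{12}(\gamma_1-\gamma_2)=1$, that is, $H_{12}=(\gamma_1-\gamma_2)G_{12}$. For $r\ge2$ we obtain on $(A')^r$
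$$\Pi_r=(\gamma_r-\gamma_1)\,G_{12}\cdots G_{r-1,r}G_{r1}.$$
The sum of this expression over the cyclic permutations is zero. ∎

## 4. BOUNDED KERNELS IN BANACH SPACES

The preceding proofs use finite dimension. For bounded kernels we use instead the fact that a determinant is affine in each column, which also underlies the finite-state results of [2, 8].

**LEMMA 6.** Assume (6). If $p=\infty$, then every $P_r$ vanishes on $L_\infty(A)$, for any Banach space $E$.

*Proof.* Let $r\ge2$ and suppose $P_1=\dots=P_{r-1}=0$. Then $P_r\ge0$ by (9). Set $\psi$ and $y$ equal to zero outside $A$, and $G$ equal to zero outside $A\times A$. The same relations then hold for all bounded $\eta$ on the line.

Let $s_1,\dots,s_r$ be distinct Lebesgue points of $\psi$ and $y$ such that each $(s_i,s_j)$ with $i\ne j$ is a Lebesgue point of $G$. Almost every $r$-tuple has these properties. For $a\in\mathbb R^r$ put
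$$I_i=[s_i,s_i+\varepsilon],\qquad\eta_\varepsilon=\varepsilon^{-1}\sum_ia_i1_{I_i}.$$
Then $P_N(\eta_\varepsilon)$ is the sum, over all $i_1,\dots,i_N$, of $a_{i_1}\cdots a_{i_N}$ times the mean of $\Pi_N$ on $I_{i_1}\times\dots\times I_{i_N}$.

All factors of $\Pi_N$ are bounded. With an error $o(1)$ we may therefore replace $H$, and each factor $G$ joining two different intervals, by its value at the corresponding points $s_i$. The mean then splits into a product over the maximal runs of equal indices. A run of length $e$ with index $i$ contributes $a_i^e\mu_{i,e}$, where $\mu_{i,e}$ is the mean of $G(t_1,t_2)\cdots G(t_{e-1},t_e)$ on $I_i^e$. We have $\mu_{i,1}=1$ and $|\mu_{i,e}|\le\|G\|_\infty^{e-1}$.

Let $\varepsilon\to0$ along a sequence for which all $\mu_{i,e}$ converge. With their limits, form the series $\varphi_i(\alpha)=\sum_e\mu_{i,e}\alpha^e=\alpha+O(\alpha^2)$. Let $\bar H$ be the matrix $(H_{ij})$, and let $\bar G$ have entries $G_{ij}$ off the diagonal and zero on it. In the sense of formal power series we have shown
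$$\sum_N\lim P_N(\eta_\varepsilon)=F(\varphi_1(a_1),\dots,\varphi_r(a_r)), \tag{13}$$
where
$$F(\zeta)=\operatorname{tr}\big[\bar H\Delta(1-\bar G\Delta)^{-1}\big],\qquad\Delta=\operatorname{diag}(\zeta_1,\dots,\zeta_r).$$
Moreover,
$$F(\zeta)\det(1-\bar G\Delta)=-\frac{d}{d\tau}\Big|_{\tau=0}\det\big(1-(\bar G+\tau\bar H)\Delta\big) \tag{14}$$
is a polynomial which is affine in each $\zeta_i$.

The terms of degree less than $r$ in (13) vanish. Hence so do those of $F$, and the parts of degree $r$ of (13), of $F$ and of (14) are the same polynomial. By (14) this polynomial has the form $\gamma\,a_1\cdots a_r$. By (13) it is nonnegative for all $a$. So $\gamma=0$.

On the other hand, the coefficient of $\zeta_1\cdots\zeta_r$ in $F$ is the sum of $\Pi_r$ over all permutations of $s_1,\dots,s_r$. Thus $P_r=0$, and the lemma follows by induction. ∎

## 5. EXISTENCE OF OPTIMAL CONTROLS

Let $\dim E\le2p$ and let $\nu$ be an optimal relaxed control. Let $\omega$ be a relaxed control with $\omega_s\le m(s)\nu_s$ a.e., where $m$ is finite and measurable. We claim that $\omega$ is optimal.

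For a measurable $B\subseteq I$ let $\nu_B$ equal $\omega$ on $B$ and $\nu$ elsewhere. Consider the family of sets $B$ for which $\nu_B$ is optimal. It contains the empty set, and by Lemma 1 it is closed under increasing countable unions. By exhaustion it has a member $B$ which is maximal up to null sets.

Suppose $|I\setminus B|>0$. Form $\psi$, $y$ and $G$ for the pair $\nu_B,\omega$, and choose $A\subseteq I\setminus B$ of positive measure satisfying (6). If $\dim E<\infty$, apply Lemma 4, (9) and Lemma 5. If $\dim E=\infty$, then $p=\infty$ and Lemma 6 applies. In both cases there is $A'\subseteq A$ with $|A'|>0$ such that all $P_r$ vanish on $L_\infty(A')$. Formula (7) with $\eta=1_{A'}$ shows that $\nu_{B\cup A'}$ is optimal. This contradicts the maximality of $B$ and proves the claim.

Now let $u$ be a control with $u(s)\in\operatorname{supp}\nu_s$ a.e. Such controls exist by the Kuratowski–Ryll-Nardzewski selection theorem. Let $\omega^j_s$ be $\nu_s$ conditioned on the open ball of radius $1/j$ about $u(s)$. By the claim every $\omega^j$ is optimal. Since $\omega^j\to u$, Lemma 1 shows that $u$ is optimal. This proves the following result.

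**THEOREM 1.** Let $2\le p\le\infty$ and $\dim E\le2p$, with no restriction on $E$ if $p=\infty$. Then every process of class $(E,p)$ has an optimal control. More precisely, if $\nu$ is an optimal relaxed control, then every measurable $u$ with $u(s)\in\operatorname{supp}\nu_s$ a.e. is optimal.

For a control entering affinely, the minimum principle does not determine the values on a singular arc. In the present class, wherever an optimal control takes interior values, these values have no influence on the cost.

**COROLLARY.** Under the assumptions of Theorem 1, let $U=[-1,1]$, let $b$ and $k$ be affine in the control, and let $\hat u$ be optimal. Then every control which agrees with $\hat u$ on $\{|\hat u|=1\}$ is optimal.

*Proof.* Let $\lambda$ be the uniform distribution on $U$ and put
$$\nu_s=|\hat u(s)|\,\delta_{\operatorname{sgn}\hat u(s)}+(1-|\hat u(s)|)\,\lambda .$$
Its mean is $\hat u(s)$, so $\nu$ is an optimal relaxed control by Lemma 1. Its support is $U$ wherever $|\hat u(s)|<1$. Apply Theorem 1. ∎

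## 6. VOLTERRA PROCESSES WITHOUT AN OPTIMAL CONTROL

Let $2\le p<\infty$, let $n>2p$ be an integer, and put $l=n-2$. We take $T=1$ and $E=\mathbb R^n$.

**LEMMA 7.** There is a Borel map $X:[0,1]\to[0,1]^l$ such that the function $W(s,t)=|s-t|+|X(s)-X(t)|^2$ satisfies
$$\sup_s\int_0^1W(s,t)^{-p}\,dt<\infty .$$

*Proof.* Choose an integer $N\ge l$ with $n/2-l/N>p$. Let $d_j(s)$ be the $j$-th binary digit of $s$, and put
$$X^i(s)=\sum_{j\ge1}2^{-j}d_{Nj+i}(s),\qquad i=1,\dots,l .$$
Let $t$ be uniformly distributed on a dyadic interval of length $2^{-m}$. Then the $X^i(t)$ are independent, and each is uniform on an interval of length at least $2^{-m/N}$. The set $\{t:W(s,t)\le2^{-m}\}$ meets at most three such dyadic intervals, and on it $|X(t)-X(s)|\le2^{-m/2}$. Its measure is therefore at most
$$C\,2^{-m}\,2^{lm/N}\,2^{-lm/2}=C\,2^{-m(n/2-l/N)} .$$
Multiply by $2^{(m+1)p}$ and sum over $m\ge0$. ∎

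Define bounded functions with $n$ components by
$$\psi(s)=\big(s+|X(s)|^2,\ -2X(s),\ 1\big),\qquad y(t)=\big(1,\ X(t),\ |X(t)|^2-t\big).$$
Then $\psi(s)y(t)=W(s,t)$ for $t\le s$. In particular $\psi(s)y(s)=0$.

For a bounded symmetric Borel kernel $Q$, put $G_Q(s,t)=2Q(s,t)/W(s,t)$ if $t<s$, and $G_Q(s,t)=0$ otherwise. This choice makes $Q$ the kernel of the second variation. We shall choose $Q$ so that it also dominates all higher variations. Put
$$\Gamma(Q)(s,t)=y(s)\cdot y(t)\int_0^1G_Q(\tau,s)G_Q(\tau,t)\,d\tau+\psi(s)\cdot\psi(t)\int_0^1G_Q(s,\tau)G_Q(t,\tau)\,d\tau .$$
Since $p\ge2$, Lemma 7 and the Cauchy–Schwarz inequality give, in the supremum norm,
$$\|\Gamma(Q)-\Gamma(Q')\|\le C\,(\|Q\|+\|Q'\|)\,\|Q-Q'\| .$$
For small $\varepsilon>0$, Banach's fixed point theorem yields a symmetric kernel $Q$ with $\|Q\|\le2\varepsilon$ and
$$Q(s,t)=\varepsilon\min(s,t)+\Gamma(Q)(s,t). \tag{15}$$
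Put $G=G_Q$. Then $G\in L_p$, and $\|G\|_2\le1/2$ if $\varepsilon$ is small. Consider the problem
$$\int_0^1\psi(s)x(s)\,ds=\min!,\qquad x(s)=u(s)y(s)+\int_0^su(s)G(s,t)x(t)\,dt,\quad u(s)=\pm1. \tag{16}$$

Expand $J(u)$ by the Neumann series. The first term is zero and the second is $\langle u,Qu\rangle$. Summing the remaining terms, we get
$$J(u)=\langle u,Qu\rangle+\big\langle G^*(u\psi),\ (1-uG)^{-1}u\,G(uy)\big\rangle .$$
The absolute value of the last term is at most
$$2\|G^*(u\psi)\|_2\,\|G(uy)\|_2\le\|G^*(u\psi)\|_2^2+\|G(uy)\|_2^2=\langle u,\Gamma(Q)u\rangle .$$
By (15), every control therefore satisfies
$$J(u)\ge\varepsilon\iint\min(s,t)\,u(s)u(t)\,ds\,dt=\varepsilon\int_0^1\Big(\int_\tau^1u(s)\,ds\Big)^2d\tau>0. \tag{17}$$
The relaxed control $\frac12(\delta_{-1}+\delta_1)$ has state zero and cost zero. By Lemma 1 the infimum in (16) is zero, and by (17) it is not attained.

If $E$ is any Banach space with $\dim E>2p$, choose an integer $n$ with $2p<n\le\dim E$. Place (16) in an $n$-dimensional subspace of $E$ and extend the coordinate functionals by the Hahn–Banach theorem. Rescaling time gives any $T>0$. We have obtained the converse of Theorem 1.

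**THEOREM 2.** Let $2\le p<\infty$ and $\dim E>2p$. Then there is a Volterra process of class $(E,p)$, with $U=\{-1,1\}$ and bounded $b$ and $c$, which has no optimal control.

**REMARK 2.** For $E=\mathbb R^n$ the example can be made a Markov decision process, so positivity of the data does not change the critical dimension. Put $K_0=\sum_{j\ge1}|G|^j$. Keep $b(s,v)=vy(s)$ and take
$$k(\cdot,\cdot,v)=K_0+v\,G(1-K_0),\qquad c=(1-K_0^*)\psi .$$
Then $(1-K_0)x$ solves the equation in (16), and the cost of every control is unchanged. Since $|G(1-K_0)|\le|G|+|G|K_0=K_0$, we have $0\le k\le2K_0$.

By Lemma 7 the kernel $K_0-|G|$ is bounded by $C\varepsilon^2$. So $K_0\in L_p$, and its row and column integrals are uniformly $O(\varepsilon)$. The last component of $\psi$ equals 1, so a fixed linear change of coordinates makes all components of $\psi$ at least 1. For small $\varepsilon$ the kernel $k$ is then substochastic and all components of $c$ are positive. After rescaling the coordinates they are probability densities. In this model a randomized stationary policy is strictly better than every deterministic stationary policy.

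## 7. OUTLOOK

1. Theorem 1 depends on the position of the control. Let $T=2$, $E=\mathbb R$, $U=\{-1,1\}$ and
$$x(s)=\int_0^1\min(s,t)u(t)\,dt\quad(s\le1),\qquad x(s)=\int_0^1u(t)x(t)\,dt\quad(s>1).$$
This equation is affine in the state, has bounded coefficients, and contains the control at the inner time. The cost $\int_1^2x(s)\,ds$ equals the double integral in (17). Its infimum is zero and is not attained.

2. The scalar kernel cannot be replaced by an arbitrary matrix kernel, even a continuous one. Let $T=1$, $U=\{-1,1\}$ and
$$x_1(s)=u(s),\qquad x_2(s)=\int_0^1u(s)\min(s,t)\,x_1(t)\,dt .$$
The cost $\int_0^1x_2(s)\,ds$ is the same double integral.

3. What is the critical dimension for $1\le p<2$, say for bounded $b$ and $c$ under the contraction condition of Remark 1? For small $\varepsilon$ the process (16) satisfies that condition, so existence fails for $\dim E\ge5$. The dimensions up to four are not decided here. Both Lemma 4 and the construction (15) use $p\ge2$.
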